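\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{Instance-optimal furthest neighbors\\ with data-dependent pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study approximate furthest neighbor search in a Hilbert space, where the
query may be any point of the space and is accessed through exact distance
evaluations. We present a deterministic greedy algorithm, {\tt TwoPivot}, whose
worst-case number of evaluations is nearly optimal for \emph{every} set of $n$
reference points. Suppose that some deterministic algorithm, designed for the set
and free to use arbitrary pivots and projection bases, guarantees relative error
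$\epsilon \le 1/2$ with $Q \ge 1$ evaluations. Then, for any fixed $\delta > 0$,
{\tt TwoPivot} guarantees error $(1+\delta)\epsilon$ with $O(Q \log(1/\epsilon))$
evaluations. The overhead depends on neither $n$ nor the dimension. The proof
characterizes the optimal cost by a weighted Kolmogorov width, and it extends to
nearest neighbor search with an extra factor of $\log n$. For fixed $\epsilon$,
polynomial-size tables, built correctly with high probability, make the entire
query time polynomial in $Q$ and $\log n$ in exact arithmetic. Finally, in
expected polynomial time we select a fixed list of furthest neighbor candidates
with error $(1+\delta)\epsilon$ that is at most $O(\epsilon^{-1}\log n)$ times as
long as the shortest list with error $\epsilon$.
\end{abstract}

\section{Introduction}

In \emph{furthest neighbor search}, we preprocess a set of reference points so
that the one furthest from a query can be found quickly. The problem appears in
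diverse recommendation, in clustering, and in algorithms for diameters and
enclosing balls. Exact search is expensive in high dimensions, so approximate
answers are usually accepted.

Curtin and Gardner \cite{cg} showed that real datasets can be much easier than the
worst case. Their {\tt DrusillaHash} takes its projection bases from the data, and
it often finds a good answer after comparing the query with only a few points. It
has no guarantee. A variant is correct for every query, but on many datasets that
variant inspects every point. They also suggest extending the approach to spaces
that have no explicit representation, as in max-kernel search.

This raises a basic question: \emph{for a given dataset, what is the least work
that an absolute guarantee requires, and can one algorithm come close to it on
every dataset?} We answer this question in Hilbert spaces, which include all
kernel spaces, for two resources: distance evaluations and stored candidates. We
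first identify a quantity, the \emph{width} of the dataset, that bounds the cost
of every deterministic algorithm from below. For error $\epsilon \le 1/2$ and any
fixed slack $\delta > 0$, we then develop:

\begin{itemize}
\item {\tt TwoPivot}, a deterministic greedy search. It attains error
$(1+\delta)\epsilon$ with $O(\log(1/\epsilon))$ times as many evaluations as the
best deterministic algorithm for that dataset needs for error $\epsilon$. For
nearest neighbors the factor is $O(\log(1/\epsilon)\log n)$
(Theorem~\ref{thm:main}).

\item {\tt TablePivot}, a version for fixed $\epsilon$ that uses randomly
constructed tables of polynomial size. Its total query time is polynomial in the
width and in $\log n$. It follows that the width determines which datasets admit
deterministic search in polynomial space and polylogarithmic time
(Theorem~\ref{thm:table} and Corollary~\ref{cor:iff}).

\item {\tt ShortList}, which selects a query-independent candidate list, as {\tt
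DrusillaHash} does. The list has error $(1+\delta)\epsilon$ for every query, and
its length is within $O(\epsilon^{-1}\log n)$ of the optimum for error $\epsilon$,
in any dimension (Theorem~\ref{thm:list}).
\end{itemize}

Here an instance is a dataset, and cost is the worst case over all queries in the
space. The restriction to deterministic competitors matters: algorithms that may
err can be exponentially cheaper on particular datasets, as we show in
Section~\ref{sec:width}.

\section{Notation and formal problem description}

The \emph{reference set} $P$ consists of $n \ge 2$ points in a real Hilbert space
$H$ of any dimension. The distances within $P$ are known, and the largest of them
is $D$. The \emph{query} $q$ may be any point of $H$. A point $a \in P$ is an
\emph{$\epsilon$-approximate furthest neighbor} if
$\|q-p\| \le (1+\epsilon)\|q-a\|$ for all $p \in P$. It is an
\emph{$\epsilon$-approximate nearest neighbor} if
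$\|q-a\| \le (1+\epsilon)\|q-p\|$ for all $p \in P$.

To treat the two problems together, put $s = 1$ for furthest neighbors and
$s = -1$ for nearest neighbors, and define
\[
f(p) = s\|q-p\|^2, \qquad \kappa = (1+\epsilon)^{2s}, \qquad \eta = |\kappa-1|.
\]
Then $a$ is $\epsilon$-approximate exactly when $f(p) \le \kappa f(a)$ for all
$p \in P$. Note that $\kappa y = y + \eta|y|$ whenever $sy \ge 0$.

Throughout, $0 < \epsilon \le 1/2$, $0 < \delta \le 1$ and
$\epsilon' = (1+\delta)\epsilon$. We define $\kappa'$ and $\eta'$ from $\epsilon'$
in the same way. For both signs,
\begin{equation}
\eta \ge \epsilon, \qquad \eta' \ge (1+\delta/4)\,\eta, \qquad
\kappa \le 9/4, \qquad \kappa' \le 4.
\label{eq:params}
\end{equation}
The second inequality holds because $d\ln\eta / d\ln\epsilon \ge 1/3$ on $(0,1]$
and $(1+\delta)^{1/3} \ge 1+\delta/4$.

A \emph{probe} evaluates either $\|q-z\|$ for a pivot $z \in H$, or $\ip{q}{v}$
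for a projection basis $v \in H$. Let $Q_\epsilon(P)$ be the least worst-case
number of probes made by a deterministic algorithm that returns an
$\epsilon$-approximate answer for every $q \in H$. That algorithm may depend on
$P$, choose its probes adaptively, and use unlimited time and memory. Our own
algorithms probe only distances to reference points. We count operations in exact
real arithmetic with square roots.

A subset of $P$ is an \emph{$\epsilon$-list} if it contains an
$\epsilon$-approximate furthest neighbor of every $q \in H$. Let $L_\epsilon(P)$
be the least size of an $\epsilon$-list. The possible outputs of any furthest
neighbor structure with an absolute guarantee form such a list, so every such
structure must retain at least $L_\epsilon(P)$ candidates.

\section{Related work}

For points given by coordinates, Goel, Indyk and Varadarajan \cite{giv} showed
that a few points on the minimum enclosing ball give approximation factor
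$\sqrt2$. For factors $c < \sqrt2$, Indyk \cite{indyk} and Pagh et~al.\
\cite{pagh} use random projections to obtain query exponent $1/c^2$, and
Banihashem et~al.\ \cite{robust} handle adaptive queries. Hajiaghayi and
Monemizadeh \cite{hm} recently obtained exponent $c^2(2-c^2)$ in near-linear
space. These are worst-case bounds over datasets. They concern a different cost
model, and we do not improve their exponents.

Counting distance evaluations is customary in metric indexing, where AESA
\cite{aesa} is the classical greedy method and pivots are selected heuristically
\cite{bnc}. Guarantees for tree methods, including max-kernel search \cite{crg},
depend on expansion or doubling constants. The closest theoretical result is due
to Krauthgamer and Lee \cite{kl}. When the query obeys only the triangle
inequality, they show that accurate nearest neighbor search in polynomial space
and polylogarithmic time is possible exactly when the doubling dimension is
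$O(\log\log n)$. That characterization fails for queries in a Hilbert space. A
$d$-dimensional set can have doubling constant $2^{\Omega(d)}$, yet $d+1$ probes
determine all distances to it. Connor, Vadicamo and Rabitti \cite{cvr} derived the
stronger distance bounds available in this setting and evaluated them
experimentally. We use their bounds, and our contribution is a provably
near-optimal choice of pivots. Baran and Demaine \cite{bd} give instance-adaptive
bounds for nearest and furthest points in another model, where the unknown object
is a Lipschitz curve.

Shortest lists are related to optimal approximation of convex hulls. Optimal
kernels can be computed in the plane \cite{ah}, while Clarkson's hitting-set
method \cite{clarkson} loses a factor that grows with the dimension. Blum,
Har-Peled and Raichel \cite{bhr} give dimension-free bounds for convex hulls, but
either the error grows from $\epsilon$ to about $\epsilon^{1/3}$, or the exponent
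of the running time grows with $1/\epsilon$. For furthest neighbor lists, {\tt
ShortList} avoids both losses.

Several of our tools come from elsewhere. The adversary in
Theorem~\ref{thm:lower} follows the zero-information argument of information-based
complexity \cite{novak}. Lemma~\ref{lem:volume} is a form of the determinant
argument of DeVore, Petrova and Wojtaszczyk \cite{dpw}, which has also been
applied to target-dependent kernel interpolation \cite{wsh}. Probing the most
optimistic candidate is familiar from AESA and from kernel bandits \cite{gpucb}.
Our halving step for nearest neighbors follows \cite{kl}, and tables indexed by
random projections go back to \cite{im,kleinberg,kor}. The relaxation in
Section~\ref{sec:list} resembles that of Bittorf et~al.\ \cite{hott}, and we round
it by sampling in the manner of Maurey.

\section{The width of a reference set}
\label{sec:width}

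We begin with what a set of probes reveals. Let $A$ be the affine hull of the
probed reference points, and let $\pi$ be the orthogonal projection onto $A$. The
probes determine $x = \pi q$ and $t = \|q-x\|$. For $p \in P$, put
\[
r(p) = \|p - \pi p\|, \qquad m(p) = s\big(\|x-p\|^2 + t^2\big), \qquad
U(p) = m(p) + 2t\,r(p).
\]
In the language of \cite{cg}, $r(p)$ is the distortion of $p$. We think of $m(p)$
as a prediction of $f(p)$, and of $U(p)$ as an optimistic estimate. Part (i) of
the next lemma is the bound of \cite{cvr}.

\begin{lemma}
\label{lem:bounds}
(i) $|f(p) - m(p)| \le 2t\,r(p)$. In particular $f(p) \le U(p)$, and
$f(p) = m(p) = U(p)$ if $p \in A$.
(ii) If primes denote the same quantities for a flat $A' \supseteq A$, then
$t' \le t$, $U'(p) \le U(p)$, and $|m'(p) - m(p)| \le 2r(p)\sqrt{t^2 - t'^2}$.
\end{lemma}

\begin{proof}
Expanding the square gives $m(p) = f(p) + 2s\ip{q-\pi q}{p-\pi p}$, which proves
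(i). For (ii), let $u = \pi' q - \pi q$ and $v = \pi' p - \pi p$. By
orthogonality, $\|u\|^2 = t^2 - t'^2$, $\|v\|^2 = r(p)^2 - r'(p)^2$, and
$m(p) - m'(p) = 2s\ip{u}{v}$. This gives the first and last claims. The remaining
one follows from $\|u\|\|v\| + t'r'(p) \le t\,r(p)$, which is the Cauchy--Schwarz
inequality. \qed
\end{proof}

A search can stop once no point has enough distortion to beat the current answer
by more than the allowed error. This suggests giving each point its own tolerance.

\begin{definition}
For $x \in H$ and $t > 0$, let $m_{x,t}(p) = s(\|x-p\|^2+t^2)$ and
$M = \max_{p \in P} m_{x,t}(p)$. The \emph{tolerance} of $p$ is
\[
\tau_{x,t}(p) = \frac{\kappa M - m_{x,t}(p)}{2t}
= \frac{M - m_{x,t}(p) + \eta|M|}{2t} > 0.
\]
The \emph{width} $W_\epsilon(P)$ is the least integer $k$ with the following
property. For every $x$ and $t$, some subspace $V$ of dimension at most $k$
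satisfies $\dist(p-x, V) \le \tau_{x,t}(p)$ for all $p \in P$.
\end{definition}

The width is invariant under translation and scaling. Like $Q_\epsilon$, it
depends on the sign $s$, which we suppress.

\begin{theorem}
\label{thm:lower}
For both furthest and nearest neighbors:
\begin{enumerate}
\item[(a)] $Q_\epsilon(P) \ge W_\epsilon(P) - 1$.
\item[(b)] If $W_\epsilon(P) \ge 1$, there is a reference set $S \subseteq P$ on
which any randomized algorithm that probes only points of $S$, and answers each
query $\epsilon$-approximately with probability at least $2/3$, needs at least
$\frac23 W_\epsilon(P) - 1$ probes in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $k = Q_\epsilon(P)$. If $\dim H \le k+1$, we may take $V = H$. Otherwise,
fix $x$ and $t$ and run an optimal algorithm. Answer a pivot $z$ with
$\sqrt{\|x-z\|^2+t^2}$, and a basis $v$ with $\ip{x}{v}$. These are the true
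answers for $q = x+tu$ whenever the unit vector $u$ is orthogonal to all the
vectors $z-x$ and $v$ used so far. Such a $u$ exists throughout the first $k$
probes, so the algorithm halts within $k$ probes and returns some $a$.

Let $V$ be spanned by these vectors and $a-x$, so that $\dim V \le k+1$. Given
$p$, choose a unit vector $u \perp V$ with $-s\ip{u}{p-x} = \dist(p-x,V)$.
Correctness on the query $x+tu$ gives
\[
m_{x,t}(p) + 2t\dist(p-x,V) = f(p) \le \kappa f(a) = \kappa\, m_{x,t}(a)
\le \kappa M.
\]
Hence $V$ meets every tolerance.

(b) Fix $x$ and $t$ for which dimension $W_\epsilon(P)$ is needed, and put
$v_p = (p-x)/\tau_{x,t}(p)$. Among the sets $S \subseteq P$ that maximize the
$|S|$-dimensional volume of the parallelepiped spanned by $(v_p)_{p \in S}$,
choose a smallest one. (The empty set has volume $1$.) Adding a point cannot
increase the volume, so every $v_p$ is within distance $1$ of the span. Therefore
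$|S| \ge W_\epsilon(P)$.

Removing a point strictly decreases the volume. So for $p \in S$, the vector $v_p$
is at distance more than $1$ from the span of the others. As in (a), this gives a
query $q_p$ with $f(p) > \kappa M$ and with $f(a) = m_{x,t}(a) \le M$ for all other
$a \in S$. Its only valid answer in $S$ is $p$, and a probe of any other point
returns a value that does not depend on $p$. For uniformly random $p \in S$, an
algorithm with $k$ probes thus succeeds with probability at most $(k+1)/|S|$. \qed
\end{proof}

For furthest neighbors, the width reflects both of the empirical observations in
\cite{cg}. First, low-dimensional structure helps. We have $M \ge D^2/4 + t^2 \ge
Dt$ and $\eta \ge 2\epsilon$, so every tolerance is at least $\epsilon D$. A set
within distance $\epsilon D$ of a $k$-dimensional flat therefore has width at most
$k+1$.

Second, low-norm points matter less. Suppose the minimum enclosing ball of $P$ is
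the unit ball, and write $y^2 = \|x\|^2+t^2$ with $y > 0$. The origin is a convex
combination of unit-norm points of $P$, so $M \ge 1+y^2$. If $x \in V$, then
\[
m_{x,t}(p) + 2t\dist(p-x,V) \le (y+\|p\|)^2 \le (1+\|p\|^2)\,M.
\]
So all points of norm at most $\sqrt{2\epsilon}$ together cost at most one
dimension.

Passing to a subset in part (b) is necessary. Let $\epsilon = 1/5$, and let $P$
consist of a four-wise independent family of $O(d^2)$ vectors in
$\{\pm d^{-1/2}\}^d$, together with their negatives. At $x = 0$ and $t = 1$ all
tolerances equal $0.44$, while the mean of $\dist(p,V)^2$ over the family is at
least $1 - (\dim V)/d$. So the width is $\Omega(d) = \Omega(\sqrt n)$. However,
probing $\pm p$ reveals $\ip{q}{p}$. For random $p$, the quantity
$d\ip{q}{p}\ip{p}{a}$ has mean $\ip{q}{a}$ and variance at most $2\|q\|^2$, as in
\cite{ams}. With high probability, a median of means over $O(\log n)$ probes
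estimates every $\ip{q}{a}$ to within $\epsilon\|q\|/4$. This suffices, because
the largest squared distance is at least $1+\|q\|^2 \ge 2\|q\|$.

\section{The algorithm: {\tt TwoPivot}}

The subspaces in the definition of width are hard to use directly. They need not
be spanned by reference points, and they depend on $x$ and $t$, which change with
every probe. It turns out that we never have to find them. Our search is given in
Algorithm~\ref{alg:two}.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE {\bf Input:} distances within $P$, probe access to $q$, sign $s$, target
error $\epsilon'$
\STATE {\bf Output:} an $\epsilon'$-approximate furthest (or nearest) neighbor
\STATE probe an arbitrary $p_0 \in P$
\FOR{$j = 1, 2, \ldots$}
  \STATE $A_j \gets$ affine hull of the points probed so far
  \STATE compute $x_j$, $t_j$, and $r_j(\cdot)$, $m_j(\cdot)$, $U_j(\cdot)$ for
$A_j$
  \STATE $a_j \gets \operatorname{argmax}_{p \in P} m_j(p)$
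\COMMENT{Best prediction.}
  \STATE $b_j \gets \operatorname{argmax}_{p \in P} U_j(p)$
\COMMENT{Best optimistic estimate.}
  \IF{$s = -1$}
    \STATE $z \gets$ nearest probed point;\ \
$Z_j \gets P \cap \Ball(z, 2\|q-z\|)$
    \STATE probe the hub of $Z_j$
  \ENDIF
  \STATE probe $a_j$ and $b_j$
  \STATE $B_j \gets$ largest value of $f$ among all probed points
  \STATE {\bf if} $U_j(b_j) \le \kappa' B_j$ {\bf then return} a probed point
attaining $B_j$
\ENDFOR
\end{algorithmic}
\caption{{\tt TwoPivot}: approximate search with an absolute guarantee.}
\label{alg:two}
\end{algorithm}

For furthest neighbors, each round makes two probes. The point $a_j$ has the
largest norm once the data is centered at $x_j$. This is the largest-norm rule of
{\tt DrusillaHash}, with the mean replaced by our current estimate of the query.
The point $b_j$ is the strongest remaining challenger. The probes do not depend on
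$\epsilon'$, which enters only the stopping test. A single run is therefore
competitive at all accuracy levels at once.

For nearest neighbors we add a third probe, which limits the number of distance
scales that the search visits. The \emph{hub} of a set $Z \subseteq P$ is the
center of a smallest closed ball that is centered in $Z$ and contains more than
half of $Z$.

No coordinates are needed. With $p_0$ as the origin, distances determine inner
products, and incremental Gram--Schmidt maintains every quantity above. A furthest
neighbor search with $K$ probes takes $O(nK^2)$ arithmetic operations.
Sections~\ref{sec:table} and~\ref{sec:list} give two ways to reduce the factor
$n$, and Table~\ref{tab:costs} collects the resulting costs.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & Error & Space & Probes & Other query work \\
\hline
Brute-force & $0$ & $O(n)$ & $n$ & $O(n)$ \\
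{\tt TwoPivot} & $(1+\delta)\epsilon$ & $O(n^2)$ & $O(K)$ & $O(nK^2)$ \\
{\tt TablePivot} ($\epsilon$ fixed) & $(1+\delta)\epsilon$ & $n^{O(1)}$ & $O(Q)$ &
$Q^3 \log^{O(1)} n$ \\
{\tt ShortList} & $(1+\delta)\epsilon$ & $O(L)$ & $O(L)$ & $O(L)$ \\
Corollary~\ref{cor:both} ($\epsilon \le 1/10$) & $4\epsilon$ & $O(L^2)$ & $O(K)$ &
$O(LK^2)$ \\
\hline
\end{tabular}
\vspace*{0.3em}
\caption{Furthest neighbor costs for fixed $\delta$, where $Q = Q_\epsilon(P)+1$,
$K = Q\log(1/\epsilon)$ and $L = \epsilon^{-1} L_\epsilon(P)\log n$. Space counts
stored points and numbers.}
\label{tab:costs}
\end{table}

\section{Guaranteed near-optimality}

We need two lemmas. The first says that vectors lying close to a low-dimensional
subspace cannot keep contributing large new directions.

\begin{lemma}
\label{lem:volume}
Let $0 < \alpha \le 1 \le \Lambda$, and let $V$ be a subspace of dimension at most
$k$. Suppose that $v_1, \ldots, v_K$ satisfy
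\[
\dist(v_j, \spn(v_1,\ldots,v_{j-1})) \ge 1+\alpha, \qquad
\dist(v_j, V) \le 1, \qquad \|v_j\| \le \Lambda.
\]
Then $K \le 2k\alpha^{-1}\ln(\Lambda^2/\alpha)$.
\end{lemma}

\begin{proof}
The $v_j$ span a parallelepiped of volume at least $(1+\alpha)^K$. Let the linear
map $\Phi$ multiply $V$ by $\beta = \sqrt\alpha/\Lambda$ and fix $V^\perp$. On the
span of the $v_j$, all singular values of $\Phi$ are at least $\beta$. At most $k$
of them are below $1$, since $\Phi$ is an isometry on a subspace of codimension at
most $k$. Also $\|\Phi v_j\|^2 \le 1+\alpha$. Hadamard's inequality now gives
$\beta^k(1+\alpha)^K \le (1+\alpha)^{K/2}$. Take logarithms and use
$\ln(1+\alpha) \ge \alpha/2$. \qed
\end{proof}

The second lemma is needed only for nearest neighbors.

\begin{lemma}
\label{lem:hub}
Let $z, z' \in P$ satisfy $\|q-z\| \le \rho$ and $\|q-z'\| \le \rho'$. Put
$Z = P \cap \Ball(z,2\rho)$ and $Z' = P \cap \Ball(z',2\rho')$, and let $h$ be the
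hub of $Z$. If $5\rho' < \min(\rho, \|q-h\|)$, then $|Z'| \le |Z|/2$.
\end{lemma}

\begin{proof}
We have $Z' \subseteq P \cap \Ball(q,3\rho') \subseteq Z$. If $|Z'| > |Z|/2$, then
the ball that defines $h$ has radius at most $2\rho'$ and contains a point of
$Z'$. This gives $\|q-h\| \le 5\rho'$, a contradiction. \qed
\end{proof}

The main result follows.

\begin{theorem}
\label{thm:main}
For every reference set $P$ and every query $q \in H$, {\tt TwoPivot} returns a
$(1+\delta)\epsilon$-approximate answer. For furthest neighbors it makes
\[
O\big(\delta^{-3}\log(2/\delta)\cdot\log(1/\epsilon)\cdot(W_\epsilon(P)+1)\big)
\]
probes, with an absolute implied constant. For nearest neighbors the bound is
multiplied by $\log n$. By Theorem~\ref{thm:lower}, both bounds also hold with
$Q_\epsilon(P)$ in place of $W_\epsilon(P)$.
\end{theorem}

\begin{proof}
Write $W = W_\epsilon(P)$, $\bar U_j = U_j(b_j)$ and $M_j = m_j(a_j)$. By
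Lemma~\ref{lem:bounds}, $f(p) \le \bar U_j$ for all $p$, so the stopping test
certifies the answer. The test succeeds if $t_j = 0$ or if $b_j$ was probed in an
earlier round, so the algorithm terminates.

Let rounds $1, \ldots, T$ be those in which the test fails. We may assume
$T \ge 1$. In these rounds $t_j > 0$, both $t_j$ and $\bar U_j$ are nonincreasing,
and
\begin{equation}
\bar U_j > \kappa' B_j = B_j + \eta'|B_j|.
\label{eq:fail}
\end{equation}

Put $\alpha = \delta/50$, and split the $T$ rounds into consecutive
\emph{windows}. A window that starts at round $i$ continues for as long as
$t_j^2 \ge (1-\alpha^2)t_i^2$. We will show that there are few windows, and that a
long window forces large width.

\medskip\noindent
\emph{Step 1: counting windows.}
From the start of one window to the start of the next, $t_j^2$ is multiplied by
less than $1-\alpha^2$. So it suffices to bound the range of $t_j$.

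For furthest neighbors, let $R = \|a_1-p_0\| = \max_p\|p-p_0\|$. Since $p_0$ and
$a_1$ have been probed, $B_j \ge \max(t_1^2, R^2/4)$. By Lemma~\ref{lem:bounds}
and \eqref{eq:fail},
\[
4t_jR \ge 4t_jr_j(b_j) \ge \bar U_j - f(b_j) > \epsilon B_j.
\]
Thus $\epsilon R/16 < t_j < 4R/\epsilon$, and the number of windows is
$N = O(\alpha^{-2}\log(1/\epsilon))$.

For nearest neighbors, let $\rho_0 = \|q-p_0\|$ and $\rho_j = \sqrt{|B_j|}$, so
that $t_j \le \rho_{j-1}$. Since $r_j(b_j) \le \|x_j-b_j\|$, we have
$-\bar U_j \ge (\|x_j-b_j\|-t_j)^2$. Together with \eqref{eq:fail}, this yields
\[
\rho_j \le \|q-b_j\| \le \|x_j-b_j\|+t_j \le \sqrt{-\bar U_j}+2t_j
< \frac{\rho_j}{1+\epsilon}+2t_j,
\]
and so $t_j > \epsilon\rho_j/3$. Now split the rounds into \emph{epochs}. If an
epoch starts at round $j$, the next starts at the first round $i > j$ with
$\rho_{i-1} < \rho_j/5$. Lemma~\ref{lem:hub} gives $|Z_i| \le |Z_j|/2$, so there
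are at most $1+\log_2 n$ epochs. Every round $i$ of the epoch starting at $j$,
other than its first and last, has $\epsilon\rho_j/15 < t_i \le \rho_j$. Hence
$N = O(\alpha^{-2}\log(1/\epsilon)\log n)$.

\medskip\noindent
\emph{Step 2: predictions are accurate within a window.}
Consider a window with at least three rounds, and call them $i, \ldots, e+1$. Let
$i \le j \le e$, and let $p$ be any point probed by the end of round $e$. Then
$m_{e+1}(p) = f(p)$ and $t_j^2 - t_{e+1}^2 \le \alpha^2t_j^2$. By
Lemma~\ref{lem:bounds}(ii),
\begin{equation}
|f(p)-m_j(p)| \le 2\alpha\, t_jr_j(p),
\label{eq:accurate}
\end{equation}
and therefore
\begin{equation}
2(1-\alpha)\,t_jr_j(p) \le U_j(p)-f(p) \le 2(1+\alpha)\,t_jr_j(p).
\label{eq:twosided}
\end{equation}

\medskip\noindent
\emph{Step 3: the window yields small tolerances.}
Let $g = \bar U_e - M_e$. Since $\bar U_e \ge U_e(a_e)$, we have
$g \ge 2t_er_e(a_e)$. Applying \eqref{eq:accurate} to $a_e$ gives
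$B_e \ge M_e - \alpha g$; this is the reason for probing $a_e$. Then
\eqref{eq:fail} gives $M_e + g > \kappa'(M_e - \alpha g)$, so
\[
g > \frac{\eta'|M_e|}{1+4\alpha} \ge \theta^2\eta|M_e|,
\qquad\text{where } \theta = 1+3\alpha.
\]
Here we used \eqref{eq:params} and
$\theta^2(1+4\alpha) \le \exp(\delta/5) \le 1+\delta/4$.

Apply the definition of width at $x = x_e$ and at the slightly inflated value
$t = \theta t_e$, obtaining a subspace $V$ of dimension at most $W$. The functions
$m_{x,t}$ and $m_e$ differ by the constant $s(\theta^2-1)t_e^2$. Since
$|M_e| \ge t_e^2$, the maximum $M$ of $m_{x,t}$ satisfies
$|M| \le \theta^2|M_e|$. Hence, for every $p \in P$,
\begin{equation}
2\theta t_e\dist(p-x_e,V) \le M_e - m_e(p) + \theta^2\eta|M_e|
\le \bar U_e - m_e(p).
\label{eq:close}
\end{equation}

\medskip\noindent
\emph{Step 4: the length of a window.}
For $j \le T$, let $\Gamma_j = \bar U_j - B_T$. These numbers are positive and
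nonincreasing. Let $\Pi$ be the orthogonal projection onto the orthogonal
complement of the direction space of $A_i$. For $i \le j < e$, define
\[
w_j = \bar U_e - f(b_j) > 0, \qquad
v_j = \frac{2\theta t_e}{w_j}\,\Pi(b_j - x_i).
\]
We check the three hypotheses of Lemma~\ref{lem:volume}.

First, $A_j$ contains $A_i$ and $b_i, \ldots, b_{j-1}$. Using
\eqref{eq:twosided} and $\bar U_j \ge \bar U_e$,
\[
\dist(v_j, \spn(v_i,\ldots,v_{j-1})) \ge \frac{2\theta t_e\,r_j(b_j)}{w_j}
\ge \frac{\theta t_e}{(1+\alpha)t_j} \ge \theta(1-\alpha) \ge 1+\alpha.
\]

Second, $b_j \in A_e$, so $m_e(b_j) = f(b_j)$. By \eqref{eq:close}, $v_j$ is
within distance $1$ of the subspace $\Pi(V + \spn(x_e-x_i))$, whose dimension is
at most $W+1$.

Third, $\|\Pi(b_j-x_i)\| = r_i(b_j)$ and $t_e \le t_i$. So \eqref{eq:twosided} at
round $i$ gives
\[
\|v_j\| \le \frac{\theta}{1-\alpha}\cdot
\frac{\bar U_i - f(b_j)}{\bar U_e - f(b_j)} \le \frac{2\,\Gamma_i}{\Gamma_e}.
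\]
The last step holds because $f(b_j) \le B_T < \bar U_e$, and
$(\bar U_i-y)/(\bar U_e-y)$ is nondecreasing for $y < \bar U_e$.

By Lemma~\ref{lem:volume}, the number of rounds in the window is at most
\[
2 + \frac{2(W+1)}{\alpha}\Big(\ln\frac4\alpha +
2\ln\frac{\Gamma_i}{\Gamma_e}\Big).
\]

\medskip\noindent
\emph{Step 5: summing over windows.}
The terms $\ln(\Gamma_i/\Gamma_e)$ add up to at most $\ln(\Gamma_1/\Gamma_T)$, and
$\Gamma_T > \epsilon|B_T|$ by \eqref{eq:fail}. For furthest neighbors,
$\Gamma_1 \le \bar U_1 = (t_1+R)^2 \le 9B_T$. For nearest neighbors,
$\bar U_1 \le 0$, so $\Gamma_1 \le |B_T|$. In both cases,
\[
T \le 2N + \frac{2(W+1)}{\alpha}\Big(N\ln\frac4\alpha + 2\ln\frac9\epsilon\Big).
\]
The algorithm makes at most $3T+4$ probes. Substituting the bounds on $N$ from
Step~1 completes the proof. \qed
\end{proof}

For furthest neighbors and fixed $\delta$, the two theorems together give
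\[
W_\epsilon(P)-1 \le Q_\epsilon(P), \qquad
Q_{(1+\delta)\epsilon}(P) = O\big(\log(1/\epsilon)\,(W_\epsilon(P)+1)\big).
\]
This supports the central design choice of \cite{cg}. Up to the slack and the
logarithm, no choice of pivots or projection bases in the whole space does better
than pivots taken greedily from the data.

\section{Sublinear query time: {\tt TablePivot}}
\label{sec:table}

{\tt TwoPivot} still scans $P$ in order to choose each probe. For fixed accuracy,
we can make these choices in advance. The idea is to probe in batches, and to look
up each batch using a short sketch of the current projection $x$. The query time
is then sublinear whenever the width is at most a small power of $n$.

\begin{theorem}
\label{thm:table}
Fix $\epsilon$ and $\delta$, and let $k = W_\epsilon(P)+1$. A randomized
polynomial-time algorithm builds tables of size $n^{O(1)}$ such that, with
probability at least $1-1/n$, the following holds for all $q \in H$
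simultaneously. A deterministic search returns a $(1+\delta)\epsilon$-approximate
answer using $O(k)$ probes for furthest neighbors, or $O(k\log n)$ probes for
nearest neighbors, and $O(k^3\log^{O(1)}n)$ other operations. The constants and
the exponent of $n$ depend on $\epsilon$ and $\delta$.
\end{theorem}

\begin{proof}
We first build a routine for one scale. It is given $z \in P$ and
$\rho \ge \|q-z\|$, and it works with $Z = P \cap \Ball(z,2\rho)$. For furthest
neighbors we will ensure that $Z = P$. Normalize so that $z = 0$ and $\rho = 1$.
The routine maintains $x$, $t$, $m$ and $r$ for the flat spanned by $z$ and its
own probes, so $\|x\|^2+t^2 \le 1$. The set $Z$ contains an exact answer for $q$,
and it also contains a maximizer of $m$. Let $\zeta$ be a sufficiently small
absolute multiple of $\delta\epsilon$.

\medskip\noindent
\emph{Table entries.}
Let $\hat t^{\,2}$ be the least positive multiple of $\zeta$ that is at least
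$t^2$. Write $\tilde m = m_{x,\hat t}$ and $\tilde M = \max\tilde m$, so that
$|\tilde m - m| \le \zeta$. Below we compute a \emph{key}, taking one of
$n^{O(1)}$ values, which determines $\hat t$ and a function $\hat m$ with
$|\hat m-\tilde m| \le \zeta$ on $Z$.

For each possible key, we store a maximizer $\hat a \in Z$ of $\hat m$ and a batch
$S$. To construct $S$, put
\[
\hat\tau(p) = \frac{\kappa\,\hat m(\hat a) - \hat m(p) + 5\zeta}{2\hat t}.
\]
Start with $S = \emptyset$, and keep adding any $p \in Z \setminus S$ with
$\dist(p,\spn S) > (1+\zeta)\hat\tau(p)$. For a key that the routine actually
computes, $\kappa \le 9/4$ gives
\begin{equation}
\zeta \le 2\hat t\,\big(\hat\tau(p) - \tau_{x,\hat t}(p)\big) \le 9\zeta
\qquad (p \in Z).
\label{eq:tauhat}
\end{equation}
So the vectors $p/\hat\tau(p)$ have norm at most $8/\zeta$. They lie within
distance $1$ of $V+\spn(x)$, where $V$ is the subspace given by the definition of
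width at $(x,\hat t)$. By Lemma~\ref{lem:volume}, $|S| = O(k)$.

\medskip\noindent
\emph{The routine.}
Compute the key, probe $S \cup \{\hat a\}$, and let primes denote the updated
quantities. If $t^2-t'^2 > \zeta^2$, repeat; this happens at most $\zeta^{-2}$
times. Otherwise, stop. At that moment $|m'-m| \le 4\zeta$ on $Z$, by
Lemma~\ref{lem:bounds}. Thus $f(\hat a) = m'(\hat a) \ge \tilde M - 7\zeta$. For
$p \in Z$, \eqref{eq:tauhat} gives
\begin{align*}
f(p) \le m'(p) + 2t'r'(p)
&\le \tilde m(p) + 5\zeta + (1+\zeta)\big(\kappa\tilde M - \tilde m(p) +
9\zeta\big) \\
&\le \kappa f(\hat a) + C\zeta
\end{align*}
for an absolute constant $C$, since $|\tilde m|$ is bounded on $Z$.

Let $B$ be the largest value of $f$ over all points probed so far. If
$|B| \ge 1/16$, then $\kappa'B - \kappa B \ge \delta\epsilon/64 \ge C\zeta$. In the
original units, we conclude that \emph{the best probed point is
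$\epsilon'$-approximate whenever its distance from $q$ is at least $\rho/4$.}

\medskip\noindent
\emph{Computing keys.}
Give $Z$ coordinates in $\mathbb{R}^n$, and let $\xi = \zeta/25$. We use the
following form of the Johnson--Lindenstrauss lemma \cite{achlioptas}. If $G$ is an
$\ell \times n$ matrix with independent uniform entries $\pm\ell^{-1/2}$, then for
each $v$ and $0 < c < 1$, the probability that
$|\|Gv\|^2-\|v\|^2| > c\|v\|^2$ is at most $2\exp(-\ell c^2/12)$.

Call $G$ \emph{good} for $x$ if $\|Gx\| \le 3$ and if, for all $p \in Z$, we have
$\|Gp\| \le 3$ and $|\ip{Gx}{Gp} - \ip{x}{p}| \le \xi$. Take $\ell = O(\log n)$.
By polarization, for any fixed $x$ in the unit ball, these conditions hold with
probability at least $0.9$, even with $\|Gx\| \le 2$ and with error $\xi/2$. Since
$\|G\| \le \sqrt n$, such a matrix is good for every point within $\xi/(8n)$ of
$x$.

The unit balls of the spans of $K$ points of $Z$ have a joint $\xi/(8n)$-net of
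size $n^{O(K)}$. Draw $O(n\log n)$ independent matrices $G_i$. By Hoeffding's
inequality and a union bound, the following fails with probability at most any
prescribed inverse polynomial in $n$: for every $K \le n$ and every $x$ in one of
these unit balls, at least two thirds of the first $J = O(K\log n)$ matrices are
good for $x$.

The routine holds $x$ as a linear combination of its $K = O(k)$ probed points. So
it can compute $G_1x, \ldots, G_Jx$ from the stored vectors $G_ip$. Discard those
of norm greater than $3$, and round each of the others to a point $y_i$ of the
grid of mesh $\xi/\sqrt\ell$. There are $O(1/\xi)^\ell = n^{O(1)}$ possible
grid points. Each pair $(i,y)$ defines a vector $(\ip{y}{G_ip})_{p \in Z}$. If
$G_i$ is good, the vector of $(i,y_i)$ is within $4\xi$ of
$(\ip{x}{p})_{p \in Z}$ in the maximum norm.

We tabulate which two pairs have vectors within $8\xi$ of each other. The routine
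selects a pair that is this close to more than $J/2$ of its computed pairs. Every
good pair qualifies. Every qualifying pair is close to a good one, so its error is
at most $12\xi$. The key consists of the selected pair, $\hat t$, and $\|x\|^2$
rounded to a multiple of $\xi$. It determines
$\tilde m(p) = s(\|x\|^2 + \hat t^{\,2} + \|p\|^2 - 2\ip{x}{p})$ to within
$25\xi = \zeta$, as required. Including Gram--Schmidt, the routine takes
$O(k^3\log^{O(1)}n)$ operations. Neither the construction nor the search needs to
know $k$.

\medskip\noindent
\emph{Choosing scales.}
For furthest neighbors, fix $z \in P$. Probe $z$ and the reference point furthest
from it, at distance $R$, say. If $\|q-z\| \ge R/\epsilon$, return $z$. Otherwise,
run the routine with the least $\rho \in \{R, 2R, 4R, \ldots\}$ that is at least
$\|q-z\|$. Then $Z = P$, and one of the first two probes is at distance at least
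$\rho/2$. So a single call suffices, and only $O(1)$ scales need tables.

For nearest neighbors, probe any point and proceed in phases. Let $z$ be the
nearest probed point, and return it if $q = z$. Otherwise, let $\rho$ be the power
of two with $\rho/2 < \|q-z\| \le \rho$. If
$Z \subseteq \Ball(z,\epsilon\rho/3)$, then $z$ is $\epsilon$-approximate and we
return it. Only $O(n^2)$ pairs $(z,\rho)$ fail this test. We store tables and a
hub for each of them, and locate them by binary search.

In a phase, probe the hub of $Z$ and run the routine. Either we are done, or the
next phase has scale at most $\rho/4$. Writing $\rho_j$ for the scale of phase
$j$, we have $5\rho_{j+3} < \rho_{j+1}/2$, which is less than every distance
probed by the end of phase $j$. By Lemma~\ref{lem:hub}, $|Z|$ halves every three
phases, so there are $O(\log n)$ phases. A union bound over the pairs $(z,\rho)$
finishes the proof. \qed
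\end{proof}

Combining this with Theorem~\ref{thm:lower}(a) gives a Hilbert-space counterpart
of the theorem of Krauthgamer and Lee. We count a probe as one step.

\begin{corollary}
\label{cor:iff}
For a family of reference sets, and for either furthest or nearest neighbors, the
following are equivalent.
(i) For every fixed $\epsilon$, there are polynomial-size data structures with a
deterministic search that answers every query $\epsilon$-approximately in
$\log^{O(1)}n$ time.
(ii) For every fixed $\epsilon$, $W_\epsilon(P) \le \log^{O(1)}n$.
\end{corollary}

\section{Choosing the candidates: {\tt ShortList}}
\label{sec:list}

We now return to furthest neighbors and to the design of {\tt DrusillaHash}, in
which one fixed list is scanned for every query. Put
$\gamma = 1-(1+\epsilon)^{-2}$ and $\gamma' = 1-(1+\epsilon')^{-2}$. By
\eqref{eq:params}, $\gamma \ge \epsilon$ and $\gamma' \ge (1+\delta/4)\gamma$. For
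$p \in P$ and nonnegative weights $\lambda$ on $P$, define
\[
\mu_p(\lambda) = \sum_a \lambda_a(a-p), \qquad
\sigma_p^2(\lambda) = \sum_a \lambda_a\|a-p\|^2.
\]
Expanding squares gives, for every $q$,
\begin{equation}
\sum_a \lambda_a\big(\|q-a\|^2 - \|q-p\|^2\big)
= \sigma_p^2(\lambda) - 2\ip{q-p}{\mu_p(\lambda)}.
\label{eq:identity}
\end{equation}
The next lemma replaces the infinitely many queries by $n$ convex constraints.

\begin{lemma}
\label{lem:dual}
A nonempty set $S \subseteq P$ is an $\epsilon$-list if and only if, for every
$p \in P$, some probability vector $\lambda$ supported on $S$ satisfies
$\|\mu_p(\lambda)\|^2 \le \gamma\,\sigma_p^2(\lambda)$.
\end{lemma}

\begin{proof}
The set $S$ is an $\epsilon$-list exactly when
$\max_{a \in S}\|q-a\|^2 \ge (1-\gamma)\|q-p\|^2$ for all $p$ and $q$. By
\eqref{eq:identity}, with $u = q-p$, this says that
\[
\inf_u \max_\lambda
\big(\gamma\|u\|^2 - 2\ip{u}{\mu_p(\lambda)} + \sigma_p^2(\lambda)\big) \ge 0
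\]
for every $p$. The expression is convex in $u$ and affine in $\lambda$, which
ranges over a simplex. The minimax theorem lets us exchange the two operations.
The infimum over $u$ is then $\sigma_p^2(\lambda) - \|\mu_p(\lambda)\|^2/\gamma$.
\qed
\end{proof}

This suggests a relaxation, in which $y_a$ is the extent to which $a$ is selected.
For an integer $k$, consider the problem
\begin{equation}
\text{minimize } \max_{p \in P}
\big(\|\mu_p(\lambda^p)\|^2 - \gamma\,\sigma_p^2(\lambda^p)\big)
\label{eq:program}
\end{equation}
over vectors $y \in [0,1]^P$ with $\sum_a y_a \le k$, and probability vectors
$\lambda^p \le y$, one for each $p$. This minimizes a convex function over a
polytope, and its coefficients are determined by the distances in $P$. So the
ellipsoid method solves it to small additive error in polynomial time.
Algorithm~\ref{alg:list} rounds the solution.

\begin{algorithm}[t]
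\begin{algorithmic}[1]
\STATE {\bf Input:} distances within $P$, parameters $\epsilon$ and $\delta$
\STATE {\bf Output:} a $(1+\delta)\epsilon$-list
\STATE $\nu \gets \delta\sqrt\gamma/50$;\ \ $\beta \gets \delta\gamma/50$;\ \
$\omega \gets 9/\nu^2$;\ \ $J \gets \lceil\log_3(4n)\rceil$
\STATE solve \eqref{eq:program} to additive error $\beta^2D^2/4$ for
$k = 1, 2, \ldots$, until the value found is at most $\beta^2D^2/4$
\REPEAT
  \STATE draw $J$ independent samples, each of which contains every $a \in P$
independently with probability $\min(1, \omega y_a)$
\UNTIL{every $p$ satisfies \eqref{eq:check} in some sample, and the union of the
samples has at most $4J\omega k$ points}
\STATE {\bf return} the union of the samples
\end{algorithmic}
\caption{{\tt ShortList}: selecting a nearly shortest candidate list.}
\label{alg:list}
\end{algorithm}

\begin{theorem}
\label{thm:list}
{\tt ShortList} runs in expected time polynomial in $n$ and
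$\log(1/(\delta\epsilon))$. It always returns a $(1+\delta)\epsilon$-list, of size
$O(\delta^{-2}\epsilon^{-1}L_\epsilon(P)\log n)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual}, the indicator vector of a shortest $\epsilon$-list gives
\eqref{eq:program} a nonpositive value. So the chosen $k$ is at most
$L_\epsilon(P)$, and the size bound follows from the stopping test.

Fix $p$, and write $\lambda = \lambda^p$, $\mu = \mu_p(\lambda)$ and
$\sigma = \sigma_p(\lambda)$. Then $\|\mu\| \le \sqrt\gamma\,\sigma + \beta D/2$.
For one sample, let $\hat\lambda_a = \lambda_a/\min(1,\omega y_a)$ if $a$ is
sampled, and $\hat\lambda_a = 0$ otherwise. These variables are independent and
have mean $\lambda_a$. Since $\lambda_a \le y_a$, their variances are at most
$\lambda_a/\omega$. Hence $\mu_p(\hat\lambda)$, $\sigma_p^2(\hat\lambda)$ and
$\sum_a\hat\lambda_a$ have mean squared deviations at most $\sigma^2/\omega$,
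$D^2\sigma^2/\omega$ and $1/\omega$, respectively. By Chebyshev's inequality, with
probability at least $2/3$,
\begin{equation}
\|\mu_p(\hat\lambda)\| \le \|\mu\| + \nu\sigma, \qquad
\sigma_p^2(\hat\lambda) \ge \sigma^2 - \nu D\sigma, \qquad
\sum_a\hat\lambda_a \ge 1-\nu.
\label{eq:check}
\end{equation}
So some $p$ fails in all $J$ samples with probability at most $1/4$. By Markov's
inequality, the size test also fails with probability at most $1/4$. The loop
therefore runs at most twice in expectation.

It remains to show that \eqref{eq:check} takes care of every query $q$ whose
furthest neighbor is $p$. For such a query, $F = \|q-p\| \ge D/2$. By
\eqref{eq:identity} and \eqref{eq:check},
\begin{align*}
\sum_a\hat\lambda_a\big(\|q-a\|^2 - F^2\big)
&\ge \sigma^2 - 2F\sigma(\sqrt\gamma+2\nu) - 2\beta F^2 \\
&\ge -F^2\big((\sqrt\gamma+2\nu)^2 + 2\beta\big).
\end{align*}
The weights add up to at least $1-\nu$, and
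\[
\frac{(\sqrt\gamma+2\nu)^2+2\beta}{1-\nu}
\le \gamma\cdot\frac{(1+\delta/25)^2+\delta/25}{1-\delta/50}
\le (1+\delta/4)\gamma \le \gamma'.
\]
Thus some sampled point $a$ has $\|q-a\|^2 \ge (1-\gamma')F^2$, which means that
$a$ is $\epsilon'$-approximate. \qed
\end{proof}

If we accept a constant factor in the error, one structure is competitive for both
resources.

\begin{corollary}
\label{cor:both}
For $\epsilon \le 1/10$, we can build in expected polynomial time a structure that
returns a $4\epsilon$-approximate furthest neighbor of every query. It stores
$L = O(\epsilon^{-1}L_\epsilon(P)\log n)$ reference points and their mutual
distances. Each query takes $K = O((Q_\epsilon(P)+1)\log(1/\epsilon))$ probes and
$O(LK^2)$ other operations.
\end{corollary}

\begin{proof}
Take $\delta = 1/10$, and let $S$ be the $1.1\epsilon$-list of
Theorem~\ref{thm:list}. Define $\epsilon_2$ by
$1+\epsilon_2 = (1+\epsilon)(1+1.1\epsilon)$, so that
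$\epsilon_2 \le 2.21\epsilon$. For all $x$ and $t$, the list property at the query
$x$ gives $\max_P m_{x,t} \le (1+1.1\epsilon)^2\max_S m_{x,t}$. So the tolerances
for $S$ at error $\epsilon_2$ are at least those for $P$ at error $\epsilon$, and
$W_{\epsilon_2}(S) \le W_\epsilon(P)$. Run {\tt TwoPivot} on $S$ with target error
$1.1\epsilon_2$, and apply Theorems~\ref{thm:lower} and~\ref{thm:main}. The
overall approximation factor is
$(1+1.1\epsilon)(1+1.1\epsilon_2) \le 1+4\epsilon$. \qed
\end{proof}

\section{Conclusion}

We have characterized, for every finite subset of a Hilbert space, the number of
distance evaluations that deterministic approximate furthest neighbor search
requires, up to a small slack in the error and a factor of $\log(1/\epsilon)$. The
answer is a weighted Kolmogorov width, and the greedy algorithm {\tt TwoPivot}
attains it without ever computing it. The same analysis applies to nearest
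neighbors with an additional logarithm. With {\tt ShortList}, a fixed list of
furthest neighbor candidates can also be chosen within a dimension-free factor of
the best possible.

Several questions remain. We do not know whether the factor $\log(1/\epsilon)$ in
Theorem~\ref{thm:main} or the factor $\epsilon^{-1}\log n$ in
Theorem~\ref{thm:list} is necessary. Our lower bounds let the query be any point
of $H$. If queries are known to lie in the image of a particular feature map, our
guarantees still hold, but cheaper algorithms may exist. Finally, our results are
theoretical. The tables of Theorem~\ref{thm:table} are too large for practical
use, and although {\tt TwoPivot} is simple to implement, its behavior under
rounding error remains to be studied.

\end{document}
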